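# Tight Deterministic Online Rounding and Learning-Augmented Algorithms for Non-Uniform Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattanzi, Panigrahi and Svensson showed how to round a fractional solution of metric facility location online. For non-uniform opening costs their algorithm is randomized and loses $O(\log\log\Delta)$ in expectation, where $\Delta$ is the aspect ratio. We determine the best loss achievable without randomness. We give a deterministic algorithm with loss $(1+\varepsilon)\ln\min\{b,W,1+\log_2\Delta\}+O(1/\varepsilon)$, where $b$ is the number of batches in which facility sites are revealed and $W$ is the ratio of the extreme positive opening costs. We prove that every deterministic algorithm loses $\Omega(\log\log\Delta)$, and that our dependence on $b$ and on $W$ is optimal including the leading constant. For facility location with $k$ predictions, we improve their randomized consistency bound of $O(\log k\cdot\log\log\Delta)$ to a deterministic bound of $O(\log k+\log\log\Delta)$. Both terms are necessary for deterministic algorithms.

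## 1 Introduction

Facility location is a basic model of clustering in which the number of clusters is governed by a price. We pay for every facility that we open, and every client pays its distance to the nearest open facility. In the online version, due to Meyerson (2001), clients appear over time and facilities are never closed. The optimal competitive ratio for $n$ clients is $\Theta(\log n/\log\log n)$ (Fotakis, 2008). Predictions can help: given $k$ suggestions per client, Anand et al. (2022) maintain a *fractional* solution within $O(\log k)$ of the best combination of the suggestions.

Using such a solution requires rounding it online. Lattanzi, Panigrahi and Svensson (2026), henceforth LPS, gave the first algorithms for this task. For uniform opening costs their algorithm is deterministic and has constant loss. For non-uniform costs it is randomized and has expected loss $O(\log\log\Delta)$ (their Theorem 9). The latter guarantee assumes that the fractional solution does not react to the facilities that were opened. This assumption can fail when clients or predictors observe the current clustering. A deterministic algorithm does not need it.

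**Our Contributions.** We settle the loss of deterministic rounding for non-uniform costs. Let $b$ be the number of steps in which new sites are revealed, and let $W$ be the ratio of the largest to the smallest positive opening cost. A single algorithm, which knows none of $b,W,\Delta$, attains all the upper bounds below. The lower bounds hold on the real line, for large values of the parameter.

| Parameter | Upper bound (Theorem 3) | Deterministic lower bound (Theorem 4) |
|---|---|---|
| $\Delta$ | $(1+\varepsilon)\ln\ln\Delta+O(1/\varepsilon)$ | $(1/4-\varepsilon)\ln\ln\Delta$ |
| $b$ | $(1+\varepsilon)\ln b+O(1/\varepsilon)$ | $(1-\varepsilon)\ln b$ |
| $W$ | $(1+\varepsilon)\ln W+O(1/\varepsilon)$ | $(1-\varepsilon)\ln W$ |

The upper bound implies both rounding theorems of LPS and removes the randomness from the second. LPS ask whether constant loss is possible for non-uniform costs. For deterministic algorithms, the answer is no in their model, and yes if the sites are known in advance.

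With $k$ predictions, rounding the solution of Anand et al. as a black box multiplies the two losses. We show how to pay only their sum. Our deterministic algorithm has consistency $O(\log k+\log\log\Delta)$, where Theorem 12 of LPS has the product. The second term can be replaced by $\log\log n$, $\log b$ or $\log W$ (Theorem 9).

Both algorithms rest on one procedure. Uniform rounding, applied to each cost level, supplies virtual centers. Some of them, called *hubs*, buy real facilities close to themselves. We keep the hubs far enough apart that no two of them charge their purchases to the same resource.

**Other Related Work.** LPS is the closest work, and we follow it in controlling connection costs through balls of large fractional mass. Our Lemma 2 is a variant of its uniform rounding theorem. Facility location with multiple predictions was first studied by Almanza et al. (2021). The fractional update and the potential function in Section 5 are adapted from Anand et al. (2022). Grouping costs by powers of two and opening the nearest site below a cost threshold go back to Meyerson (2001).

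Our rounding lower bound is modeled on the parking permit problem (Meyerson, 2005; see also Coester and Turoczy, 2026), with distance scales in the role of days. Online rounding has also been studied for non-metric facility location (Alon et al., 2006; Bienkowski et al., 2020) and for geometric hitting set (Bhore et al., 2026). Cohen et al. (2026) study the effect of adaptive inputs on Meyerson's algorithm.

**Organization.** Section 2 fixes the model. Section 3 treats uniform costs, and Section 4 gives the rounding algorithm for non-uniform costs. Section 5 contains the learning-augmented algorithm. The lower bounds are proved in Appendices A and B.

## 2 Preliminaries

**Online Facility Location.** Each step reveals finitely many new points of a metric space, with their distances to all revealed points. Distinct points may be at distance zero. A point is a *client*, a *site* $i$ with opening cost $c_i\ge0$, or both. LPS use the *vertex model*, where each step reveals one point that is both a site and a client. In the classical model, all sites are revealed in the first step.

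The algorithm keeps a growing set $F_t$ of open sites. With $d(v,\emptyset)=\infty$, its cost after step $t$ is
$$\mathsf{alg}_t=c(F_t)+\sum_{\text{clients }v}d(v,F_t).$$

**Fractional solution and ML-advice.** A fractional solution gives each revealed site a mass $y_i^t\ge0$ that is non-decreasing in $t$. The total mass is at least $1$ once a client is present. Put $c(y)=\sum_ic_iy_i$ and
$$D_t(v)=\min\Big\{\sum_i d(v,i)x_i:\ \sum_ix_i=1,\ 0\le x\le y^t\Big\},\qquad \mathsf{frac}_t=c(y^t)+\sum_{\text{clients }v}D_t(v).$$
These are the costs used by LPS, and they let clients reconnect. We write $\mathsf{alg}^*_t\ge\mathsf{alg}_t$ and $\mathsf{frac}^*_t\ge\mathsf{frac}_t$ for the versions in which a client arriving in step $s$ pays $d(v,F_s)$ and $D_s(v)$, respectively.

For predictions we use the setting of Anand et al. (2022), on whose fractional theorem LPS build. The $j$-th client $v_j$ comes with $k$ suggested assignments $x^{j,1},\dots,x^{j,k}$. Each is a probability vector on the revealed sites. The benchmark may follow a different suggestion for every client:
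$$\mathsf{dynamic}=\min_{s(\cdot)}\Big(\sum_ic_i\max_jx_i^{j,s(j)}+\sum_j\sum_id(v_j,i)\,x_i^{j,s(j)}\Big).$$
If suggestions also prescribe opening values that dominate the assignments, the benchmark only increases.

**Additional notation.** We omit $t$ when it is clear, and write $\lg=\log_2$. The ball $B(v,R)$ consists of the currently revealed points within distance $R$ of the revealed point $v$. The mass of a set $X$ is $y(X)$. The aspect ratio $\Delta$ is the ratio of the largest to the smallest positive distance, and $n$ is the number of clients. We set $\Delta$ or $W$ to $1$ when it is undefined, and let
$$N=\min\{b,\ W,\ 1+\lg\Delta\},\qquad N^*=\min\{N,\ 1+\lg n\}.$$
All these parameters refer to the input seen so far, and none of them decreases over time.

**Consistent Rounding.** As in LPS, connection costs are handled by filtering (Lin and Vitter, 1992).

**Lemma 1.** *Suppose that $d(v,F)\le\gamma R$ whenever $y(B(v,R))\ge1-\varepsilon$. Then $d(v,F)\le(\gamma/\varepsilon)D(v)$ for every client $v$.*

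*Proof.* By Markov's inequality, an optimal assignment of $v$ puts weight at least $1-\varepsilon$ on $B(v,D(v)/\varepsilon)$. The mass of this ball is at least that weight. ∎

## 3 Rounding with Uniform Opening Costs

We use uniform rounding only to place virtual centers. The theorem of LPS would serve, with other constants. For completeness we give a short proof of the form that we need. It keeps their idea of adding extra centers in small balls that are already partly filled.

**Lemma 2.** *Let $\mu$ be a non-decreasing mass on the revealed points, with total $|\mu|$. Balls $B(v,R)$ with $\mu(B(v,R))\ge1$ are presented online. A deterministic algorithm maintains a growing set $P$ of points such that $|P|\le4|\mu|$, and $d(v,P)\le14R$ after $B(v,R)$ is presented.*

*Proof.* We maintain a *marked* mass $\sigma\le\mu$, initially zero. Call a ball $B(u,r)$ *bad* if $\sigma_u>0$, $\sigma(B(u,r))>1/2$ and $d(u,P)>3r$. The invariant is that no ball is bad. Revealing new points preserves it.

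Let $B(v,R)$ be presented. If $d(v,P)\le14R$, do nothing. Otherwise we claim that $\sigma(B(v,2R))\le1/2$. If not, take $u\in B(v,2R)$ with $\sigma_u>0$. The invariant for $B(u,4R)$ gives $d(v,P)\le2R+12R$, a contradiction.

We can therefore mark exactly $1/2$ additional mass inside $B(v,R)$. We do so and add $v$ to $P$. Now $\sigma(B(v,2R))\le1$.

Any ball $B(u,r)$ that is now bad contains newly marked mass, so $3r<d(u,v)\le r+R$. Hence $r<R/2$ and $B(u,r)\subseteq B(v,2R)$. Each bad ball has marked mass above $1/2$, so any two of them intersect. If bad balls exist, add to $P$ the center of one of minimum radius. Every bad ball $B(u,r)$ then has $d(u,P)\le2r$, which restores the invariant.

At most two points are added for each $1/2$ of marked mass, so $|P|\le4|\mu|$. ∎

## 4 The Deterministic Rounding Algorithm for Non-Uniform Opening Costs

Our main results on rounding are the following two theorems.

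**Theorem 3.** *For every $\varepsilon\in(0,1]$ there is a deterministic online rounding algorithm such that, after every step $t$,*
$$c(F_t)\le\big((1+\varepsilon)\ln N+O(1/\varepsilon)\big)\,c(y^t)$$
*and $d(v,F_t)\le O(1/\varepsilon)\,D_t(v)$ for every client $v$. In particular, $\mathsf{alg}_t\le((1+\varepsilon)\ln N+O(1/\varepsilon))\,\mathsf{frac}_t$, and the same holds for the starred costs.*

**Theorem 4.** *Let $\varepsilon>0$ and let $U$ be sufficiently large in terms of $\varepsilon$. For every deterministic online rounding algorithm there are instances on the real line with*

*(a) $b,W\le U$ and $\mathsf{alg}\ge(1-\varepsilon)\ln U\cdot\mathsf{frac}$;*

*(b) $\lg\Delta,\lg n\le U$ and $\mathsf{alg}\ge(1/4-\varepsilon)\ln U\cdot\mathsf{frac}$.*

*The instances can be taken in the vertex model. Alternatively, they can be taken so that the inequalities hold with $\mathsf{frac}^*$ in place of $\mathsf{frac}$.*

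Theorem 4 is proved in Appendix A. For Theorem 3, we first describe a procedure that leaves the choice of a cost threshold open. Sections 4.2 and 5 make this choice in different ways.

### 4.1 Serving a Ball

**The Algorithm.** Fix $\varepsilon\in(0,1/4]$ and $\gamma=530$. In this subsection $y$ is any non-decreasing mass on the sites. Sites of cost zero are opened as soon as they appear.

A *request* is a ball $B=B(v,R)$ with $y(B)\ge1-\varepsilon$ and $d(v,F)>\gamma R$. It contains no open site, so all its sites have positive cost. Its *level* is the largest $A\in\{2^z:z\in\mathbb Z\}$ such that the sites of $B$ of cost at least $A$ have mass at least $\varepsilon$. By maximality,
$$y(\{i\in B:c_i<2A\})>y(B)-\varepsilon\ge1-2\varepsilon.\tag{1}$$

For each level $A$ we keep a copy of the algorithm of Lemma 2. It uses the mass $\mu_i=y_i/\varepsilon$ on sites with $c_i\ge A$, and zero elsewhere. The points of its set $P_A$ are the *anchors* of level $A$. We write $A_p$ for the level of an anchor $p$, and regard anchors of different levels as distinct. By Lemma 2,
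$$\sum_{\text{anchors }p}A_p\le\frac4\varepsilon\sum_iy_i\sum_{A\le c_i}A\le\frac8\varepsilon\,c(y).\tag{2}$$
At any moment, some anchors are designated as *hubs*. Initially there are none.

**Algorithm 1: Serve$(v,R)$,** for a request $B=B(v,R)$ of level $A$.

1. *Local call.* If some hub $p$ has $d(v,p)\le15R$ and $A_p\ge A$, choose a threshold $\tau\le2A_p$ for which $T=\{\text{sites }i\in B:c_i\le\tau\}$ is nonempty.
2. *Activation.* If there is no such hub, present $B$ to the copy for level $A$, and take $p\in P_A$ with $d(v,p)\le14R$. Retire every hub within distance $15R$ of $v$. Then make $p$ a hub and set $\tau=2A_p$.
3. In both cases, open the site closest to $p$ among all revealed sites of cost at most $\tau$.

A retired hub remains an anchor and may be activated again. A *tenure* of $p$ runs from an activation of $p$ until its next retirement, if any. Its calls are that activation and the local calls that use $p$ during this period.

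**Analysis.** The next three lemmas hold for any sequence of requests and any valid thresholds. We first show that hubs stay separated and that activations are affordable.

**Lemma 5.**

*(a) After a call, $d(p,F)\le16R$ and $d(v,F)\le31R$.*

*(b) Between calls, any two distinct hubs $p,q$ satisfy $\min\{d(p,F),d(q,F)\}\le15\,d(p,q)$.*

*(c) The sum $S$ of $A_p$ over all activations is at most $16\,c(y)/\varepsilon$.*

*Proof.* (a) The ball $B$ contains a site of cost at most $\tau$; for an activation this follows from (1). That site is within $d(v,p)+R\le16R$ of $p$, and the opened site is no farther from $p$.

(b) After $p$ is activated, the argument for (a) gives $d(p,F)\le15R$. Every other remaining hub $q$ has $d(p,q)>15R-14R=R$. So the inequality holds when the later of two hubs is activated, and it persists because $F$ grows.

(c) At most one hub is within $15R$ of the center $v$ of a request. Indeed, two such hubs would give $d(v,F)\le15R+15\cdot30R\le\gamma R$ by (b). Thus an activation of level $A$ retires at most one hub, and that hub has level at most $A/2$.

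The anchor being activated is not currently a hub, since otherwise the call would be local. So each activation is either the first for its anchor or follows a retirement of that anchor. By (2), $S\le8c(y)/\varepsilon+S/2$. ∎

Next, a local call involves only sites that its hub has had no earlier chance to buy.

**Lemma 6.** *A local call with hub $p$ at least halves $d(p,F)$. Moreover, let $i\in T$. If an earlier call of the same tenure had threshold at least $c_i$, then $i$ was revealed after that call. In particular, $i$ was revealed after the tenure began.*

*Proof.* Just before the call, $d(p,F)>(\gamma-15)R$. Every $i\in T$ therefore has $d(p,i)\le16R<d(p,F)/2$, which gives the first claim. If $i$ had been available at the earlier call, that call would have ensured $d(p,F)\le d(p,i)$, a contradiction. The activation has threshold $2A_p\ge c_i$, which gives the last claim. ∎

The following lemma prevents double charging. A *probe* is a ball $B(u,\rho)$, taken at a moment between calls at which $d(u,F)\ge\gamma\rho$. It contains only points revealed by that moment. A local call is *linked* to the probe if it occurs after that moment and its set $T$ contains a site of the probe.

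**Lemma 7.** *All local calls linked to a given probe belong to one tenure.*

*Proof.* Suppose that two calls from different tenures are linked to $B(u,\rho)$. For $a=1,2$, let $B(v_a,R_a)$ be their requests and $p_a$ their hubs. By Lemma 6, each tenure began before some site of the probe was revealed. Each also lasts until its linked call. Hence $p_1$ and $p_2$ are distinct hubs at the moment of the probe.

Let $s=\max\{\rho,R_1,R_2\}$. Each request meets the probe, so $d(u,v_a)\le2s$ and $d(u,p_a)\le17s$. By Lemma 5(b), at the moment of the probe,
$$d(u,F)\le17s+15\cdot34s=527s,\qquad d(v_a,F)\le529s.$$
If $s=R_a$ for some $a$, then $B(v_a,R_a)$ cannot be a request at any later moment. Otherwise $s=\rho>0$ and $d(u,F)<\gamma\rho$, contrary to the definition of a probe. ∎

### 4.2 Choosing the Threshold

**The Algorithm.** In each step, after the new points and masses arrive, call Serve as long as a request exists. By Lemma 5(a) every call opens a new site, so this loop ends.

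Consider a local call with hub $p$. Let $m-1$ be the number of earlier *cheap* calls in its tenure, and put $w_m=\varepsilon\,m^{-1-\varepsilon}A_p$.

- If $B$ contains a site of cost at most $w_m$, set $\tau=w_m$. The call is *cheap*.
- Otherwise the call is *regular*. Let $X=\{\text{sites }i\in B:c_i<2A\}$ and $G(\tau)=\sum_{i\in X:\,c_i\le\tau}c_iy_i$. Choose $\tau\in\{c_i:i\in X\}$ to maximize $G(\tau)/\tau$.

**Analysis.** A regular call is charged to $G(\tau)$, the fractional opening cost of its set $T$.

**Lemma 8.** *Let $c_-$ and $c_+$ be the smallest and largest costs in $X$. The chosen threshold satisfies*
$$\tau\le\frac{1+\ln(c_+/c_-)}{y(X)}\;G(\tau).$$

*Proof.* Let $\kappa=G(\tau)/\tau$. Then $G(z)\le\kappa\min\{z,c_+\}$ for all $z\ge c_-$, so
$$y(X)=\sum_{i\in X}c_iy_i\int_{c_i}^\infty\frac{dz}{z^2}=\int_{c_-}^\infty\frac{G(z)}{z^2}\,dz\le\kappa\Big(\ln\frac{c_+}{c_-}+1\Big).\qquad∎$$

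*Proof of Theorem 3.* No request remains at the end of a step, so Lemma 1 bounds the connection costs.

For the opening cost, note that a call pays at most its threshold. The activation of a tenure pays at most $2A_p$. Its cheap calls pay at most $\sum_{m\ge1}w_m\le(1+\varepsilon)A_p$. By Lemma 5(c), these two kinds of calls cost at most $4S\le64\,c(y)/\varepsilon$ in total.

Now consider a regular call with counter $m$. We bound $m$ in two ways.

- The values of $d(p,F)$ just before the local calls of a tenure are positive distances. By Lemma 6, each is at most half the previous one. The tenure has had at least $m$ local calls, including this one, so $m\le1+\lg\Delta$.
- The thresholds $w_1,w_2,\dots$ decrease. By Lemma 6, each cheap call sees a site revealed after the previous cheap call, or after the activation if it is the first. At least one batch precedes the activation, so $m\le b$.

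All costs in $X$ lie between $w_m$ and $2A_p$. Hence $c_+/c_-\le\min\{W,\,2m^{1+\varepsilon}/\varepsilon\}\le2N^{1+\varepsilon}/\varepsilon$. By (1) and Lemma 8, the call pays at most
$$\Lambda\sum_{i\in T}c_iy_i,\qquad\text{where }\Lambda=\frac{(1+\varepsilon)\ln N+1+\ln(2/\varepsilon)}{1-2\varepsilon}.$$

The sets $T$ of different local calls are disjoint. To see this, fix a site $i$. At the moment it is revealed, $B(i,0)$ is a probe, and every local call with $i\in T$ is linked to it. By Lemma 7 these calls lie in one tenure. The first of them has threshold at least $c_i$, so Lemma 6 rules out a second.

Since $y$ and $N$ are non-decreasing, regular calls cost at most $\Lambda\,c(y)$ in total. For $\varepsilon\le1/4$ we have $(1+\varepsilon)/(1-2\varepsilon)\le1+6\varepsilon$. Running the algorithm with $\varepsilon/6$ proves the theorem. ∎

## 5 Application to Learning-Augmented Facility Location

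Theorem 3 can replace the randomized rounding in the application of LPS, and gives their product bound deterministically. We obtain a sum by building the fractional solution together with the integral one.

**Theorem 9.** *There is a deterministic algorithm for non-uniform facility location with $k$ predictions such that, at all times,*
$$\mathsf{alg}^*\le O(1+\log k+\log N^*)\cdot\mathsf{dynamic}.$$

The idea is to start the multiplicative updates from a very small value. This costs only an additive term in the fractional guarantee. In return, a site must grow for a long time before its mass matters, and we charge regular calls to this time.

**The Algorithm.** Suppose for now that we know a power of two $M\ge4$ with $M>N^*$. Put $\delta=M^{-2}$, and use Section 4.1 with $\varepsilon=1/4$. Every site starts with mass zero. When client $v_j$ arrives, let $g=\frac1k\sum_sx^{j,s}$ and proceed as follows.

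1. Increase $\rho$ continuously from $0$. While $y(B(v_j,\rho))<1$ and $\gamma\rho<d(v_j,F)$, raise the mass of every site $i\in B(v_j,\rho)$ at the rate
$$\frac{dy_i}{d\rho}=\frac{y_i+\delta g_i}{c_i}.$$
Let $R_j$ be the value of $\rho$ at which this stops.
2. If $d(v_j,F)>\max\{\gamma R_j,\ c(y)/j^2\}$, call Serve$(v_j,R_j)$.
3. Connect $v_j$ to the nearest open site.

Growing sites are not open, so their costs are positive. The growth stops, because otherwise a site with $g_i>0$ would gain unbounded mass. When it stops we have $d(v_j,F)\ge\gamma R_j$. So $B(v_j,R_j)$ is a probe at that moment, and we call it *probe $j$*. If Serve is called, the growth stopped because $y(B(v_j,R_j))\ge1$, so this ball is a request.

A local call with hub $p$ chooses its threshold as follows.

- If $B$ contains a site of cost at most $A_p/M$, set $\tau=A_p/M$. The call is *cheap*.
- Otherwise the call is *regular*. Among the $1+\lg M$ values $\tau\in\{2A_p/M,4A_p/M,\dots,2A_p\}$, choose the one that maximizes the mass of $X=\{\text{sites }i\in B:\tau/2<c_i\le\tau\}$.

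By (1) and $y(B)\ge1$, a regular call has
$$y(X)\ge\frac{3}{4(1+\lg M)}\ge\frac1M.\tag{3}$$

**Analysis.** We compare both costs with $Q=\sum_jR_j$. The first comparison is the potential argument of Anand et al. (2022), adapted to our update.

**Lemma 10.** *We have $c(y)\le2Q$ and $Q\le O(\log(kM))\cdot\mathsf{dynamic}$.*

*Proof.* During growth, $c(y)$ increases at rate at most $y(B(v_j,\rho))+\delta\le2$. This gives the first claim.

Let $\hat x^j$ be the suggestion that the benchmark follows for client $j$, and let $\hat D_j$ be its connection cost. Put $\hat y_i=\max_j\hat x^j_i$ and
$$\Phi=\sum_{i:\,\hat y_i>0}c_i\hat y_i\ln\Big(1+\frac{k\min\{y_i,4\hat y_i\}}{\delta\hat y_i}\Big).$$
This potential starts at zero, never decreases, and is at most $\ln(1+4kM^2)\,c(\hat y)$.

Consider the growth for client $j$. We have $g_i\ge\hat x_i^j/k$ and $\hat y_i\ge\hat x_i^j$. So a site in the ball with $y_i<4\hat y_i$ raises $\Phi$ at the rate
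$$\hat y_i\,\frac{y_i+\delta g_i}{y_i+\delta\hat y_i/k}\ge\hat x^j_i.$$
The other sites in the ball have $\hat x^j_i\le y_i/4$, so their total $\hat x^j$-weight is below $1/4$. Once $\rho>2\hat D_j$, the ball has $\hat x^j$-weight at least $1/2$, and $\Phi$ rises at rate at least $1/4$. Hence $Q\le2\sum_j\hat D_j+4\ln(1+4kM^2)\,c(\hat y)$. ∎

**Lemma 11.** *The regular calls cost $O(Q)$ in total.*

*Proof.* Take a regular call with threshold $\tau$ and class $X\subseteq T$. Let $J$ be the set of clients to whose probes it is linked. Up to this call, $y(X)$ grows only while a client of $J$ is processed. It starts at zero and grows at rate at most $(2/\tau)(y(X)+\delta)$. By (3),
$$\frac2\tau\sum_{j\in J}R_j\ge\ln\Big(1+\frac{y(X)}\delta\Big)\ge\ln M.$$
The call is therefore paid for if each $j\in J$ contributes $2R_j/\ln M$.

Fix a client $j$. By Lemma 7, the regular calls linked to probe $j$ lie in one tenure, so their thresholds take at most $1+\lg M$ values. No value occurs twice. Otherwise the set $T$ of the later call would contain a site revealed before the earlier call, contrary to Lemma 6. Thus $j$ contributes at most $2R_j(1+\lg M)/\ln M\le5R_j$. ∎

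**Lemma 12.** *The activations and cheap calls cost $O(Q)$ in total.*

*Proof.* A cheap call for client $j$ with $R_j\ge A_p$ costs at most $R_j$. Call the remaining cheap calls *small*. We claim that a tenure has at most $9M$ small calls. There are four cases, according to which term attains $N^*<M$.

- If $b<M$, then by Lemma 6 a new batch of sites arrives between any two cheap calls of the tenure.
- If $1+\lg\Delta<M$, then by Lemma 6 the tenure has fewer than $M$ local calls.
- If $W<M$, there are no cheap calls, because some site costs at least $A_p$.
- Suppose that $1+\lg n<M$. From the activation on, $c(y)\ge A_p/4$ by the definition of a level. The test in step 2 then shows that before every local call,
$$d(p,F)\ge d(v_j,F)-15R_j\ge d(v_j,F)/2>A_p/(8n^2).$$
After the first small call, $d(p,F)\le16A_p$, and every later local call at least halves it. So there are at most $2+\lg(128n^2)\le9M$ small calls.

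The activation and the small calls of a tenure thus cost at most $11A_p$. By Lemmas 5(c) and 10, $11S=O(c(y))=O(Q)$. ∎

*Proof of Theorem 9.* By step 2 and Lemma 5(a), client $j$ pays at most $\gamma R_j+c(y)/j^2$. These amounts sum to $O(Q)$. With Lemmas 10–12 this gives $\mathsf{alg}^*\le O(\log(kM))\cdot\mathsf{dynamic}$.

To remove the knowledge of $M$, start with the smallest power of two $M\ge4k$. Whenever a client arrives and the current $N^*$ is at least $M$, square $M$ until it exceeds $N^*$. Then start a fresh run with this client, giving it all known sites as its first batch. A run ignores the facilities of earlier runs.

The parameters and the benchmark of a run are at most those of the whole input so far. Since $M\ge k$, a run costs $O(\log M)\cdot\mathsf{dynamic}$. The values of $\log M$ at least double between runs, and the last $M$ is at most $\max\{8k,(N^*)^2\}$. Summing over the runs proves the theorem. ∎

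**Corollary 13.** *For $n\ge4$, the following guarantees are achieved deterministically.*

*(a) Any fractional solution can be rounded online with $\mathsf{alg}^*\le O(\log\log n)\cdot\mathsf{frac}^*$.*

*(b) If the sites are known in advance and $\mathsf{opt}$ is the offline optimum, then*
$$\mathsf{alg}^*\le O\Big(\min\Big\{\log(k+1)\,\mathsf{dynamic},\ \frac{\log n}{\log\log n}\,\mathsf{opt}\Big\}\Big).$$

*Proof.* For (a), give each arriving client its optimal fractional assignment as its only suggestion. Then $\mathsf{dynamic}\le\mathsf{frac}^*$.

For (b), we use the combiner from Appendix C of LPS. Simulate Theorem 9, with $b=1$, and the deterministic $O(\log n/\log\log n)$-competitive algorithm of Fotakis (2008). For each client, open all facilities of the simulation that is cheaper after serving it. Everything paid while following one simulation is covered by its cost at the last time it was followed. At that time it was the cheaper one, so the total is at most twice the smaller final cost. ∎

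Part (b) needs its assumption: if sites with arbitrary costs arrive online, no algorithm is competitive against $\mathsf{opt}$ (Cygan et al., 2018).

Neither logarithmic term in Theorem 9 can be improved. The reduction in part (a), together with Theorem 4 for $\mathsf{frac}^*$, shows that the dependence on each of $b,W,\Delta,n$ is optimal for deterministic algorithms, already for $k=1$. Appendix B shows that $\log k$ is necessary even when $b=W=1$.

## Conclusions and Future Work

Deterministic online rounding for non-uniform facility location has loss $\Theta(\log\log\Delta)$. The loss is caused by sites that appear late: with $b$ batches of sites it is asymptotically $\ln b$. With predictions, this loss is added to $\log k$. We have not determined the leading constant of $\ln\ln\Delta$, which lies between $1/4$ and $1$. The lower bounds of Theorem 4 extend to randomized algorithms when the input may react to the open facilities. They do not apply to randomized rounding of a solution that is fixed in advance.

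## A Lower Bound for Deterministic Rounding

We prove Theorem 4. The adversary spreads one unit of mass over $L$ sites of different costs, all closer to the origin than any open facility. When the algorithm buys one of them, the adversary restores this situation at a small fraction of the price.

**Parameters.** Fix $\eta\in(0,1]$ and an integer $a\ge2$, and put $q=1+\eta$. Let $L$ be large; all $o(1)$ terms refer to $L\to\infty$. There are $L$ *types* of sites. Type $i\in\{0,\dots,L-1\}$ has cost $q^i$ and *span* $r_i=\lceil q^{ai}/\eta\rceil$. Set
$$K=\lceil q^L/\eta^2\rceil,\qquad Z=K^2,\qquad E=\lceil4Kq^{(a-1)L}/\eta\rceil,\qquad H=\frac{\eta L(a-1)}{aq^2}.$$
A site of integer *depth* $e\ge0$ is located at $\lambda Z^{-e}$, for a scale $\lambda$ chosen below.

**The game.** First reveal a site of depth $0$, cost $0$ and mass $1$. Then play in rounds. At the start of a round, let the *frontier* $f$ be the largest depth of an open site, or $0$ if there is none. A site is *live* in this round if its depth exceeds $f$.

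For each type $i$ with no live site, reveal a site of that type with depth $f+r_i$ and mass $1/L$. There is now exactly one live site of each type. The live sites have total mass $1$ and lie within $\lambda Z^{-f-1}$ of the origin. Sites of depth at most $f$ are at distance at least $\lambda Z^{-f}$ from it.

Clients are specified below. The game stops after the first round at whose end $c(F)\ge K$ or no live site is open.

**Lemma 14.** *There are at most $K$ rounds, all depths are at most $E$, and $c(y)\le K/H$.*

*Proof.* For each non-final round $s$, let $j(s)$ be the type of a deepest open site at its end. This site was live and was opened in that round. Hence $\sum_sq^{j(s)}<K$, which bounds the number of rounds.

A live site of type $j$ has depth at most $f+r_j$, so round $s$ advances the frontier by at most $r_{j(s)}$. We have $r_j\le q^j\cdot2q^{(a-1)L}/\eta$. Thus the total advance is at most $E/2$, and so is every span. This bounds the depths.

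A site of type $i$ is replaced only after the frontier has advanced by at least $r_i$ during the rounds in which that site was live. Over these rounds, the terms $\min\{1,r_{j(s)}/r_i\}$ therefore sum to at least $1$. Different sites of one type are live in different rounds. So type $i$ is replaced at most $\sum_s\min\{1,r_{j(s)}/r_i\}$ times.

Using $r_j/r_i\le q\cdot q^{a(j-i)}$ and $q^{a-1}-1\ge(a-1)\eta$, we get
$$\sum_iq^i\min\Big\{1,\frac{r_j}{r_i}\Big\}\le\sum_{i\le j}q^i+q^{j+1}\sum_{m\ge1}q^{-(a-1)m}\le q^j\cdot\frac{qa}{\eta(a-1)}.$$
The sites of the first round contribute at most $q^L/(\eta L)\le\eta K/L$ to $c(y)$. Altogether,
$$c(y)\le\frac KL\Big(\eta+\frac{qa}{\eta(a-1)}\Big)\le\frac KL\cdot\frac{q^2a}{\eta(a-1)}=\frac KH.\qquad∎$$

We now add clients in two ways, one for each version of the theorem.

**Against $\mathsf{frac}^*$.** Take $\lambda=1$. In each round, reveal the new sites in one batch, and then $KZ^f$ clients at the origin. Their fractional connection cost on arrival is at most $K/Z$ in total. Hence $\mathsf{frac}^*\le K/H+1$.

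When the game stops, either $c(F)\ge K$, or no live site is open and the clients of the last round pay at least $K$. So $\mathsf{alg}\ge K\ge(1-o(1))H\cdot\mathsf{frac}^*$.

**In the vertex model.** Take $\lambda=KZ^E$. Reveal the sites one per step, each being also a client. Directly after the initial site, reveal the origin as a vertex of cost $K$ and mass $0$. It has no depth, and opening it makes the game stop at the next end of a round.

A *free copy* of a vertex is a new vertex at the same position with cost $0$ and mass $1$. At the start of each round, add a free copy of every typed site that has just ceased to be live. These copies have depth at most $f$, so they do not affect the frontier or Lemma 14.

Suppose that the game stops with $c(F)<K$. Then neither the origin nor a live site is open, so $\mathsf{alg}\ge\lambda Z^{-f}$. Only the origin and the $L$ live sites can have positive fractional connection cost, each at most $\lambda Z^{-f-1}$. Also $c(y)\le K\le\lambda Z^{-f-1}$, since $H\ge1$ and $f+1\le E$. Hence $\mathsf{alg}/\mathsf{frac}\ge Z/(L+2)\ge H$.

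Suppose instead that it stops with $c(F)\ge K$. Add free copies of the origin and of the live sites. All fractional connection costs are now zero, so $\mathsf{frac}\le K/H$, while $\mathsf{alg}\ge K$.

*Proof of Theorem 4.* Both constructions have ratio at least $(1-o(1))H$ and satisfy
$$b,W\le2LK+3,\qquad\Delta,n\le K^2Z^E.$$

For (a), take the largest $L$ with $2LK+3\le U$. Then $\ln U=(1+o(1))L\ln q\le(1+o(1))\eta L$. Therefore $H\ge(1-o(1))\frac{a-1}{aq^2}\ln U$. It suffices to choose $\eta$ small and $a$ large in terms of $\varepsilon$.

For (b), take $a=2$ and the largest $L$ with $\lg(K^2Z^E)\le U$. Then $\ln U=(2+o(1))L\ln q$, so $H\ge(1-o(1))\ln U/(4q^2)$. It suffices to choose $\eta$ small. ∎

## B Lower Bound in the Number of Predictions

The tree instance of Fotakis (2008), with every leaf suggested, shows that the term $\log k$ in Theorem 9 is needed. We include the calculation.

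**Proposition 15.** *Let $k=2^h$ with $h\ge2$. For every algorithm with $k$ predictions, even a randomized one, some instance with $b=W=1$ has $\mathbb E[\mathsf{alg}^*]\ge\frac{h-1}6\,\mathsf{dynamic}$.*

*Proof.* Take a complete binary tree of height $h$, in which edges from depth $i-1$ to depth $i$ have length $h^{1-i}$. The sites are the leaves, each of cost $h$. Every client receives all $k$ leaves as suggestions. Choose a uniformly random leaf, and let $u_i$ be its ancestor at depth $i$. In phase $i=1,\dots,h-1$, present $h^i$ clients at $u_i$. Each is within $2h^{-i}$ of the chosen leaf, so $\mathsf{dynamic}\le3h$.

If no leaf below $u_i$ is open at the end of phase $i$, the clients of this phase have paid at least $h$. Otherwise, with conditional probability at least $1/2$, some open leaf lies below $u_i$ but not below $u_{i+1}$. Such leaves are distinct for different $i$, and each costs $h$. The expected cost is therefore at least $h(h-1)/2$, and some choice of the leaf attains this bound. ∎
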